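# A Short Proof of Strong Convergence for Equilibrium and Variational Inequality Problems and Infinitely Many Nonexpansive Mappings in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Zhou, Cao, and Wang (2014). The theorem concerns a viscosity scheme for a monotone equilibrium problem, finitely many inverse strongly monotone variational inequalities, and a sequence of nonexpansive mappings, assumed to have a common solution. Our hypotheses follow from theirs once a misprint is corrected. In particular, the viscosity parameters tend to zero and have a divergent sum, the relaxation parameters stay away from one, and the resolvent parameters and averaging weights stay away from zero. The proof uses a single lemma, which is proved in the text. It needs no preliminary boundedness or asymptotic regularity of the iterates, no lemma on real sequences, and no limit $W$-mapping.

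## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point projection onto it. The equilibrium problem for $\psi:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(\psi)=\{z\in C:\psi(z,p)\ge0\ \ \forall p\in C\}.\tag{1}$$
The variational inequality for $G:C\to H$ is the special case
$$\mathrm{VI}(C,G)=\{z\in C:\langle Gz,p-z\rangle\ge0\ \ \forall p\in C\}.\tag{2}$$
We call $G$ monotone if $\langle Gu-Gv,u-v\rangle\ge0$ for all $u,v\in C$. We call it $l$-inverse strongly monotone, where $l>0$, if this inner product is always at least $l\|Gu-Gv\|^2$. In that case $G$ is also Lipschitz. The fixed point set of a mapping $S$ is written $\mathrm{Fix}(S)$.

Takahashi and Toyoda [1] combined a variational inequality with the fixed point problem for a nonexpansive mapping $S$. Marino and Xu [2], building on Moudafi's viscosity method [3], used a contraction $f$ and a strongly positive operator $A$ in the scheme
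$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Sx_n.\tag{3}$$
Chang et al. [4] treated an equilibrium problem and a variational inequality together with infinitely many mappings, using the $W$-mappings of Shimoji and Takahashi [5]. Zhou et al. [6, Theorem 10] then proved strong convergence for
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_n\rho_n,\tag{4}$$
where $\rho_n$ is obtained from $x_n$ by a resolvent step and an average of projection steps. Their proof has nine steps and is preceded by nine quoted lemmas, including those of Suzuki [7] and Xu [8].

A shorter route to such theorems is Maingé's method [9], which distinguishes whether or not the distance to the expected limit is eventually monotone. Abstract convergence theorems in this direction appear in [10, 11]. The closest work, and the most economical complete argument that we know for a scheme of this type, is that of Sulaver [12, Theorem 4.3]. That paper treats a related scheme without $A$ and $\beta_n$, and it already avoids Suzuki's lemma and the limit of the $W_n$. It uses a comparison of resolvents, the demiclosedness principle, and a weighted residual estimate for $W_n$. It then proves boundedness and treats Maingé's two cases, reproving Xu's lemma in the first.

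In this paper we prove the theorem of [6], under the hypotheses of Theorem 2 below, with three further simplifications.

(i) The boundedness proof, Xu's lemma, and the two cases are replaced by one claim. If $q$ is the expected limit, there is $\sigma>0$ such that, for each $\varepsilon>0$ and all large $n$,
$$\|x_{n+1}-q\|\le\max\{\varepsilon,\ \|x_n-q\|-\sigma\varepsilon\alpha_n\}.\tag{5}$$
Convergence is then immediate from $\sum\alpha_n=\infty$.

(ii) All constraints are read as equilibrium problems. One lemma then gives both the convexity of the solution set and the identification of weak limits, and no resolvents have to be compared.

(iii) The weighted estimate for $W_n$ is replaced by a short induction. Unlike the estimate in [12], this gives no rates.

The ingredients have precedents. Looking only at indices where the distance fails to fall is Maingé's idea, and a related level-crossing argument appears in [13, Lemma 3.1]. Lemma 1 is Minty's argument [14] in the form used by Blum and Oettli [15]. Treating a nonexpansive $S$ through the monotone operator $I-S$ goes back to Browder [16]. The inequalities in Step 2 are standard, and examining $W_n$ one level at a time is in the spirit of [5, 12]. Our contribution is the shorter proof obtained by organizing these ideas around (5).

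## 2. Preliminaries

Weak and norm convergence are written $\rightharpoonup$ and $\to$. Besides the contraction principle, we use that bounded sequences in $H$ have weakly convergent subsequences and that closed convex sets are weakly closed. The projection is nonexpansive, and for $v\in C$,
$$v=P_Cu\iff\langle u-v,p-v\rangle\le0\quad\forall p\in C.\tag{6}$$
We also use the identities
$$\|u-q\|^2-\|v-q\|^2=\|u-v\|^2+2\langle u-v,v-q\rangle,\tag{7}$$
$$\|\lambda u+(1-\lambda)v\|^2=\lambda\|u\|^2+(1-\lambda)\|v\|^2-\lambda(1-\lambda)\|u-v\|^2.\tag{8}$$

Given nonexpansive mappings $S_k:C\to C$ and numbers $\lambda_k\in(0,1)$, the $W$-mappings are defined by
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kS_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{9}$$

The usual conditions on a bifunction $\psi$ are the following, for all $u,v,p\in C$:

$(A_1)$ $\psi(u,u)=0$;

$(A_2)$ $\psi(u,p)+\psi(p,u)\le0$;

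$(A_3)$ $\limsup_{t\downarrow0}\psi(u+t(v-u),p)\le\psi(u,p)$;

$(A_4)$ $\psi(u,\cdot)$ is convex and lower semicontinuous.

These conditions are preserved by sums. They hold for $\psi(u,p)=\langle Gu,p-u\rangle$ whenever $G$ is continuous and monotone. If $S:C\to C$ is nonexpansive, then $I-S$ is continuous and monotone, and taking $p=Sz$ in (2) shows that $\mathrm{Fix}(S)=\mathrm{VI}(C,I-S)$. The next lemma therefore applies to all three kinds of constraints.

**Lemma 1.** *Let $\psi$ satisfy $(A_1)$–$(A_4)$. Then*
$$\mathrm{EP}(\psi)=\bigcap_{p\in C}\{z\in C:\psi(p,z)\le0\},\tag{10}$$
*and this set is closed and convex. If $u_n\in C$, $u_n\rightharpoonup z$, and $\liminf_n\psi(u_n,p)\ge0$ for every $p\in C$, then $z\in\mathrm{EP}(\psi)$.*

*Proof.* The inclusion $\subset$ follows from $(A_2)$. Conversely, let $z$ belong to the right side, let $p\in C$, and put $p_t=z+t(p-z)$ for $0<t<1$. Then
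$$0=\psi(p_t,p_t)\le t\psi(p_t,p)+(1-t)\psi(p_t,z)\le t\psi(p_t,p),$$
so $\psi(z,p)\ge0$ by $(A_3)$. This proves (10). By $(A_4)$, the sets in (10) are closed and convex, and $\psi(p,\cdot)$ is weakly lower semicontinuous. Under the last hypothesis, therefore, $z\in C$ and
$$\psi(p,z)\le\liminf_n\psi(p,u_n)\le-\limsup_n\psi(u_n,p)\le0\quad\forall p\in C.\qquad\square$$

## 3. The Main Results

**Theorem 2.** *Let $F:C\times C\to\mathbb R$ satisfy $(A_1)$–$(A_4)$, let $D:C\to H$ be continuous and monotone, and put $\phi(u,p)=F(u,p)+\langle Du,p-u\rangle$. For $1\le m\le r$, let $B_m:C\to H$ be $l_m$-inverse strongly monotone and let $\mu_m\in(0,2l_m)$. Let $S_k$, $\lambda_k$, $W_n$ be as in (9), and assume that*
$$\mathcal F=\mathrm{EP}(\phi)\cap\bigcap_{m=1}^r\mathrm{VI}(C,B_m)\cap\bigcap_{k=1}^\infty\mathrm{Fix}(S_k)\ne\emptyset.$$
*Let $A$ be a bounded linear operator on $H$ with $\langle Au,u\rangle\ge\bar\gamma\|u\|^2$ for all $u$, where $\bar\gamma>0$. Let $f:H\to H$ be a contraction with constant $h\in(0,1)$, and let $0<\gamma<\bar\gamma/h$. Suppose that $x_n\in H$ and $y_n,\rho_n\in C$ satisfy*
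$$\begin{gathered}\phi(y_n,p)+\frac1{r_n}\langle p-y_n,y_n-x_n\rangle\ge0\quad\forall p\in C,\\ \rho_n=\sum_{m=1}^r\eta_n^mP_C(I-\mu_mB_m)y_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_n\rho_n,\end{gathered}\tag{11}$$
*where $\alpha_n,\beta_n,\eta_n^m\in[0,1]$, $r_n>0$, and*

$(C_1)$ $\alpha_n\to0$ *and* $\sum_n\alpha_n=\infty$;

$(C_2)$ $\sum_{m=1}^r\eta_n^m=1$ *for each $n$, and* $\liminf_n\eta_n^m>0$ *for each $m$*;

$(C_3)$ $\liminf_nr_n>0$ *and* $\limsup_n\beta_n<1$.

*Then $P_{\mathcal F}(\gamma f+I-A)$ has exactly one fixed point $q$, and $x_n\to q$.*

*Proof.* **Step 1. The point $q$.** Choose $\theta$ with $\gamma h<\theta<\bar\gamma$, and put $\sigma=(\theta-\gamma h)/2$. Since $\|u-tAu\|^2\le(1-2\bar\gamma t+\|A\|^2t^2)\|u\|^2$ for $t\ge0$, we have
$$\|I-tA\|\le1-\theta t\quad\text{for all small }t\ge0.\tag{12}$$
By Lemma 1, $\mathcal F$ is closed and convex. For small $t>0$, the mapping $P_{\mathcal F}(I-tA+t\gamma f)$ is a contraction with constant $1-2\sigma t$. By (6), its unique fixed point $q$ is characterized by
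$$q\in\mathcal F,\qquad\langle g,p-q\rangle\le0\quad\forall p\in\mathcal F,\qquad\text{where }g=\gamma f(q)-Aq.\tag{13}$$
This condition does not involve $t$, so $q$ is also the unique fixed point for $t=1$.

**Step 2. No stage from $x_n$ to $W_n\rho_n$ moves away from $q$.** Write $v_n^m=P_C(I-\mu_mB_m)y_n$, $u_n^k=U_{n,k}\rho_n$, and $w_n=u_n^1=W_n\rho_n$. For $1\le m\le r$ and $1\le k\le n$, we have
$$\|y_n-q\|^2\le\|x_n-q\|^2-\|x_n-y_n\|^2,\tag{14}$$
$$\|v_n^m-q\|^2\le\|y_n-q\|^2-\Big(1-\frac{\mu_m}{2l_m}\Big)\|y_n-v_n^m\|^2,\tag{15}$$
$$\|u_n^k-q\|^2\le\|\rho_n-q\|^2-\lambda_k(1-\lambda_k)\|S_ku_n^{k+1}-\rho_n\|^2.\tag{16}$$

Indeed, (11) with $p=q$ and $(A_2)$ give $\langle x_n-y_n,y_n-q\rangle\ge r_n\phi(q,y_n)\ge0$, so (14) follows from (7).

For (15), drop the indices and put $\delta=By-Bq$. By (6) and $\langle Bq,v-q\rangle\ge0$,
$$\langle y-v,v-q\rangle\ge\mu\langle\delta,v-q\rangle\ge\mu\big(l\|\delta\|^2-\|\delta\|\,\|y-v\|\big)\ge-\frac{\mu}{4l}\|y-v\|^2,$$
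and (7) applies again.

Finally, (16) follows by downward induction from $u_n^{n+1}=\rho_n$, using (8) and
$$\|S_ku_n^{k+1}-q\|\le\|u_n^{k+1}-q\|\le\|\rho_n-q\|.\tag{17}$$

Together, (14)–(16) give
$$\|w_n-q\|\le\|\rho_n-q\|\le\sum_m\eta_n^m\|v_n^m-q\|\le\|y_n-q\|\le\|x_n-q\|.\tag{18}$$

**Step 3. If, along a subsequence, $x_n\rightharpoonup z$ and both ends of (18) tend to the same number $L$, then $z\in\mathcal F$ and $w_n-x_n\to0$ along it.**

All limits in this step are taken along the subsequence. Every member of (18) tends to $L$. So does each $\|v_n^m-q\|$, because it is at most $\|y_n-q\|$ and $\liminf\eta_n^m>0$. By (14) and (15),
$$y_n-x_n\to0,\qquad v_n^m-y_n\to0,\qquad\text{and hence}\qquad\rho_n-x_n\to0.$$

We know that $\|u_n^k-q\|\to L$ for $k=1$. If this holds for some $k$, then (16) gives $S_ku_n^{k+1}-\rho_n\to0$, and (17) shows that it holds for $k+1$. Thus, for every $k$,
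$$u_n^k-\rho_n=\lambda_k(S_ku_n^{k+1}-\rho_n)\to0.$$
In particular $w_n-x_n\to0$, and
$$\|S_k\rho_n-\rho_n\|\le\|\rho_n-u_n^{k+1}\|+\|S_ku_n^{k+1}-\rho_n\|\to0.$$

Now fix $p\in C$. By (11), (6), and the boundedness of $1/r_n$, $y_n$, and $B_my_n$ along the subsequence,
$$\begin{aligned}\phi(y_n,p)&\ge r_n^{-1}\langle x_n-y_n,p-y_n\rangle\to0,\\ \langle B_my_n,p-y_n\rangle&\ge\mu_m^{-1}\langle y_n-v_n^m,p-v_n^m\rangle+\langle B_my_n,v_n^m-y_n\rangle\to0,\end{aligned}$$
and also $\langle(I-S_k)\rho_n,p-\rho_n\rangle\to0$. Since $y_n\rightharpoonup z$ and $\rho_n\rightharpoonup z$, Lemma 1 gives $z\in\mathcal F$.

**Step 4. Convergence.** Put $a_n=\|x_n-q\|$ and $d_n=a_n-\|w_n-q\|\ge0$. Fix $\varepsilon>0$. We claim that
$$a_{n+1}\le\max\{\varepsilon,\ a_n-\sigma\varepsilon\alpha_n\}\quad\text{for all large }n.\tag{19}$$

Suppose that (19) fails on an infinite set $J$ of indices. For $n\in J$, take the inner product of the unit vector $e_n=(x_{n+1}-q)/a_{n+1}$ with
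$$x_{n+1}-q=\beta_n(x_n-q)+((1-\beta_n)I-\alpha_nA)(w_n-q)+\alpha_n\gamma(f(x_n)-f(q))+\alpha_ng.$$
Fix $c$ with $0<c<1-\limsup\beta_n$. For large $n\in J$, inequality (12) with $t=\alpha_n/(1-\beta_n)$ gives
$$\begin{aligned}a_{n+1}&\le\beta_na_n+(1-\beta_n-\theta\alpha_n)(a_n-d_n)+\gamma h\alpha_na_n+\alpha_n\langle g,e_n\rangle\\&\le a_n-2\sigma\alpha_na_n-cd_n+\alpha_n\langle g,e_n\rangle.\end{aligned}$$
Since $a_{n+1}>a_n-\sigma\varepsilon\alpha_n$, it follows that $\alpha_n>0$ and
$$2\sigma a_n+c\,\frac{d_n}{\alpha_n}<\sigma\varepsilon+\langle g,e_n\rangle.\tag{20}$$

The right side is at most $\sigma\varepsilon+\|g\|$. Hence, along $J$, the sequence $a_n$ is bounded and $d_n\to0$. After shrinking $J$, we may assume that $x_n\rightharpoonup z$ and $a_n\to L$ along $J$. Step 3 gives $z\in\mathcal F$ and
$$x_{n+1}-x_n=(1-\beta_n)(w_n-x_n)+\alpha_n(\gamma f(x_n)-Aw_n)\to0\quad\text{along }J.$$
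Therefore $L=\lim_{n\in J}a_{n+1}\ge\varepsilon$, and $\langle g,e_n\rangle\to\langle g,z-q\rangle/L\le0$ by (13). Passing to the limit in (20) yields $2\sigma L\le\sigma\varepsilon$, which contradicts $L\ge\varepsilon$.

So (19) holds from some index $N$ on. By induction,
$$a_n\le\max\Big\{\varepsilon,\ a_N-\sigma\varepsilon\sum_{j=N}^{n-1}\alpha_j\Big\}\quad(n\ge N),$$
and the right side eventually equals $\varepsilon$ by $(C_1)$. Since $\varepsilon$ was arbitrary, $x_n\to q$. $\square$

**Remark 3.** Theorem 2 contains [6, Theorem 10]. We read that statement as its proof does: the equilibrium set is $\mathrm{EP}(\phi)$, the intersection runs over all $m$, and the $\eta_n^m$ are convex weights. The printed condition $\sum_{n=1}^\infty\eta_n^m=1$ is a misprint for $\sum_{m=1}^r\eta_n^m=1$, since it contradicts the assumption $\eta_n^m\to\eta^m>0$ made there. The strict pseudocontractions $T_n$ named in that statement occur in neither the scheme nor the conclusion.

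We have not used the further assumptions of [6] that $\sum|r_{n+1}-r_n|<\infty$, that $\liminf\beta_n>0$, that $\sup\lambda_k<1$, that the weights converge, or that $D$ is inverse strongly monotone. The first and third were already removed in [12] for the scheme studied there. Nor need $A$ be self-adjoint.

**Remark 4.** The proof applies to any sequences satisfying (11). That (11) determines them from any $x_1\in H$ is classical [15, 17]. For completeness, we recall why $y_n$ exists and is unique.

Put $j(u)=\|u-x_n\|^2/(2r_n)$ and $\psi(u,p)=\phi(u,p)+j(p)-j(u)$. This bifunction satisfies $(A_1)$–$(A_4)$. The sets $K_p=\{z\in C:\psi(p,z)\le0\}$ are closed and convex. The set $K_q$ is also bounded, and so weakly compact, because $\phi(q,\cdot)\ge0$.

Given $p_1,\dots,p_N\in C$, let $M$ be the matrix $(\psi(p_i,p_k))$. By $(A_2)$, $s^{\mathsf T}Ms\le0$ for every probability vector $s$. Von Neumann's minimax theorem, taken over probability vectors, gives
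$$\min_t\max_ss^{\mathsf T}Mt=\max_s\min_ts^{\mathsf T}Mt\le0.$$
For a minimizing $t$, the point $\sum_kt_kp_k$ lies in every $K_{p_i}$ by $(A_4)$. Compactness and (10) now give some $y\in\mathrm{EP}(\psi)$. For $p\in C$ and $0<\tau<1$,
$$0\le\frac{\psi(y,y+\tau(p-y))}{\tau}\le\phi(y,p)+\frac1{r_n}\langle p-y,y-x_n\rangle+\frac{\tau}{2r_n}\|p-y\|^2.$$
Letting $\tau\downarrow0$ shows that $y$ satisfies the first line of (11). If $y'$ does too, adding the two inequalities and using $(A_2)$ gives $\|y-y'\|^2\le0$.

When $F=0$ and $D=0$, (6) gives $y_n=P_Cx_n$. With $r=1$, Theorem 2 then yields the following counterpart of [6, Corollary 11].

**Corollary 5.** *Let $W_n$, $A$, $f$, $\gamma$ be as in Theorem 2. Let $B:C\to H$ be $l$-inverse strongly monotone, let $0<\mu<2l$, and assume that $\mathcal F=\mathrm{VI}(C,B)\cap\bigcap_k\mathrm{Fix}(S_k)\ne\emptyset$. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\limsup\beta_n<1$. Then, for every $x_1\in H$, the sequence*
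$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_nP_C(I-\mu B)P_Cx_n$$
*converges in norm to the unique fixed point of $P_{\mathcal F}(\gamma f+I-A)$.*
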